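# Tight Cube-Root Rounding for Ex-Ante Coordinated Team Strategies in Extensive-Form Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two players who coordinate before an imperfect-information extensive-form game and then face an opponent without communicating. Farina, Celli, Gatti, and Sandholm (2020) compute an optimal strategy for such a team by column generation. Their pricer first tries a linear relaxation, the von Stengel-Forges polytope, and falls back on an integer program. We ask how much the team can lose if the integer program is never called. First, we round any point of the relaxation, in polynomial time, to a mixture of semi-randomized plans that keeps at least a $1/(3|Z|^{1/3})$ fraction of the mass on every leaf, where $|Z|$ is the number of leaves. For nonnegative payoffs this is a $3|Z|^{1/3}$-approximation, whatever the depth and information structure of the game. Second, we give games on which the relaxation overestimates the team's value by a factor $\Omega(|Z|^{1/3})$. We also determine the worst-case gap, up to a constant, for two other measures of game size. Finally, we give a polynomial-time pricer that improves on the relaxation. When each member has at most $s$ sequences, the worst-case gap is $\Theta(s^{1/2})$, while the new pricer yields a $9s^{2/5}$-approximation.

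## 1 Introduction

A single player with perfect recall can find an optimal strategy in a zero-sum extensive-form game by linear programming. For two teammates who may coordinate only before play, the problem is NP-hard (Celli and Gatti 2018). Their optimal strategy is called a *team-maxmin equilibrium with coordination device* (TMECor). Work on TMECor has concentrated on exact algorithms, which are fast on structured games and exponential in the worst case. Much less is known about what a team can secure in polynomial time in an arbitrary game.

Our starting point is the algorithm of Farina et al. (2020). It builds the team's strategy from *semi-randomized correlation plans*, in which one member plays deterministically. To find the next plan, it optimizes over the polytope $\mathcal V$ of von Stengel and Forges (2008), and solves an integer program if the result is not semi-randomized. How often this is needed varies widely. In their Table 3, the relaxation settles all 48 pricing problems of one Goofspiel instance, but only 5 of the 643 that arise in one Leduc instance.

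In this paper, we ask what the fractional solutions are worth. *Can an arbitrary point of $\mathcal V$ be turned into semi-randomized plans, and how much utility must be given up?*

We determine the worst-case loss up to an absolute constant. It is of order

$$|Z|^{1/3},\qquad \sqrt{\min\{|\Sigma_1|,|\Sigma_2|\}},\qquad \sqrt{B}$$

when the game is measured, respectively, by its number of leaves, by the numbers of sequences of the team members, or by its *breadth* $B$, which counts only the branching due to chance and the opponent. One deterministic rounding procedure attains all three bounds (Theorem 1), and one family of games shows that all three are tight (Theorem 2). Under the Exponential Time Hypothesis, no polynomial-time algorithm improves the exponent of $B$. In contrast, the exponent of the number of sequences can be improved by abandoning the relaxation: we obtain the ratio $9(|\Sigma_1||\Sigma_2|)^{1/5}$ (Theorem 3).

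The main structural fact is that if a point of $\mathcal V$ puts total mass $L$ on a set of leaves, then some deterministic profile plays toward at least $\sqrt L$ of them. Moreover, that profile can be found efficiently.

## 2 Preliminaries: Extensive-Form Games

The game is a finite tree, given explicitly with rational data. Its players are the team members T1 and T2 (indexed by 1 and 2), the opponent O, and chance. All players have perfect recall. We write $Z$ for the set of leaves and $A_I$ for the set of actions at an information set (infoset) $I$.

**Sequences.** The set $\Sigma_i$ consists of the empty sequence $\varnothing$ and the pairs $(I,a)$, where $I$ is an infoset of Player $i$ and $a\in A_I$. We write $\sigma_i(v)$ for the last sequence of Player $i$ on the path to node $v$, and $\sigma(I)$ for the parent sequence of $I$.

The *decision tree* of Player $i$ is rooted at $\varnothing$. The children of a sequence $\sigma$ are the infosets $I$ with $\sigma(I)=\sigma$, and the children of $I$ are the sequences $(I,a)$. We write $\sigma'\succeq\sigma$ if $\sigma'$ equals $\sigma$ or descends from it.

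**Relevant sequences.** Infosets $I$ of T1 and $J$ of T2 are *connected* if some path from the root of the game visits both. A pair $(\sigma,\tau)\in\Sigma_1\times\Sigma_2$ is *relevant*, written $\sigma\bowtie\tau$, if one of the sequences is empty or their infosets are connected. We write $I\bowtie\tau$ if $(I,a)\bowtie\tau$ for $a\in A_I$, and define $\sigma\bowtie J$ likewise. By perfect recall, a relevant pair stays relevant when either sequence is replaced by an ancestor.

**Strategies.** A *sequence-form strategy* is a vector $y\in\mathbb R_{\ge0}^{\Sigma_i}$ with $y[\varnothing]=1$ and $\sum_{a\in A_I}y[(I,a)]=y[\sigma(I)]$ for all infosets $I$ of Player $i$. These vectors form the polytope $\mathcal Y_i$. A *pure plan* is a 0/1 vector in $\mathcal Y_i$, which we identify with its support.

Every $y\in\mathcal Y_i$ can be written in polynomial time as a mixture of at most $|\Sigma_i|$ pure plans. To do so, repeatedly choose a pure plan inside the remaining support and subtract its largest feasible multiple.

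**Breadth.** Let $B(z)=1$ at each leaf. At a node of T1 or T2, let $B(v)$ be the maximum of $B$ over the children of $v$. At any other internal node, let it be the sum. The *breadth* $B$ of the game is the value at the root. It is the largest number of leaves that can remain after one action is fixed at each team node.

## 3 The Relaxation of TMECor and Prior Work

For $y_1\in\mathcal Y_1$ and $y_2\in\mathcal Y_2$, the *product plan* $y_1\otimes y_2$ has entry $y_1[\sigma]y_2[\tau]$ at each relevant pair $(\sigma,\tau)$. It is *semi-randomized* if one factor is pure. The *polytope of correlation plans* $\Xi$ is the convex hull of the semi-randomized plans, and it represents exactly the ex-ante coordinated strategies of the team (Farina et al. 2020, Proposition 3).

**Definition 1.** The *von Stengel-Forges polytope* $\mathcal V$ consists of the nonnegative vectors $\xi$, indexed by relevant pairs, such that $\xi[\varnothing,\varnothing]=1$ and

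$$\sum_{a\in A_I}\xi[(I,a),\tau]=\xi[\sigma(I),\tau]\quad\forall\, I\bowtie\tau,\qquad\quad \sum_{b\in A_J}\xi[\sigma,(J,b)]=\xi[\sigma,\sigma(J)]\quad\forall\,\sigma\bowtie J.$$

Product plans satisfy these constraints, so $\Xi\subseteq\mathcal V$. We abbreviate $\xi[z]:=\xi[\sigma_1(z),\sigma_2(z)]$, and $\xi(X):=\sum_{z\in X}\xi[z]$ for $X\subseteq Z$. These quantities ignore the probabilities of chance and the opponent, so $\xi(X)$ can exceed 1.

**The two values.** Let $\hat u(z)$ be the team's payoff at $z$ times the product of the chance probabilities on the path to $z$. *We assume throughout that the team's payoffs are nonnegative.* For a general game, our ratios apply to the team's utility in excess of its smallest payoff. Define

$$u(\xi,y):=\sum_{z\in Z}\hat u(z)\,\xi[z]\,y[\sigma_{\mathrm O}(z)],\qquad U(\xi):=\min_{y\in\mathcal Y_{\mathrm O}}u(\xi,y).$$

The TMECor value is $v_\Xi:=\max_{\xi\in\Xi}U(\xi)$, and the relaxed value is $v_{\mathcal V}:=\max_{\xi\in\mathcal V}U(\xi)$. Dualizing the minimum expresses $v_{\mathcal V}$ as a linear program of polynomial size. We call $v_{\mathcal V}/v_\Xi$ the *gap*. An *$\alpha$-approximation* is an explicit mixture $\xi$ of product plans with $U(\xi)\ge v_\Xi/\alpha$.

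**Prior algorithms.** In triangle-free games, $\Xi=\mathcal V$ (Farina and Sandholm 2020). For general games, tree decompositions and belief DAGs give exact algorithms that are exponential in a parameter of the information structure (Zhang and Sandholm 2022; Zhang, Farina, and Sandholm 2023; Carminati et al. 2026). Celli and Gatti (2018) propose randomized rounding for the team's best response, with a guarantee on trees that encode MAX-SAT. A ratio linear in the number of sequences is elementary, because one member can play each of its sequences with probability at least $1/|\Sigma_i|$. We know of no earlier published sublinear ratio for arbitrary game trees.

**Games with one move per member.** More is known when each member receives one of $n$ questions and gives one of $K$ answers. There, $\mathcal V$ is the no-signalling polytope. Amr, Palazuelos, and Villanueva (2019) show that the gap is at most $\min\{n,K\}$, and that random unique games with $n=K$ have gap $\Omega(n/\log n)$. Our bound in terms of sequences extends their upper bound to arbitrary trees. Our lower bound is a multi-round variant of theirs that loses no logarithm.

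Finding the team's best response in these games is Max 2-CSP, for which Charikar, Hajiaghayi, and Karloff (2011) obtain the ratio $O((nK)^{1/3})$. Section 7 adapts two of their steps to trees. We do not improve their ratio in the one-move case.

## 4 Conflicting Leaves and the Structure of $\mathcal V$

**Definition 2.** Two sequences $\sigma,\sigma'$ of one player *conflict* if $\sigma\succeq(I,a)$ and $\sigma'\succeq(I,a')$ for some infoset $I$ and actions $a\ne a'$. Two leaves $z,z'$ *conflict* if $\sigma_i(z)$ and $\sigma_i(z')$ conflict for some $i\in\{1,2\}$. A set of sequences or leaves is *compatible* if no two of its elements conflict.

A compatible set of sequences prescribes at most one action at each infoset, so it extends to a pure plan. Hence, for every compatible set $C$ of leaves, we can construct a pure profile $\eta=\pi_1\otimes\pi_2$ with $\eta[z]=1$ for all $z\in C$. Conversely, every pure plan is compatible.

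### 4.1 An Exclusivity Inequality

A pure profile plays toward at most one leaf from any set of pairwise conflicting leaves. The relaxation respects this restriction, even when some conflicts are due to T1 and others to T2. (Proofs are deferred to the appendices.)

**Proposition 1.** *If the leaves of $X\subseteq Z$ conflict pairwise, then $\xi(X)\le1$ for every $\xi\in\mathcal V$.*

With one move per member, this is the known fact that two-party no-signalling correlations satisfy local orthogonality (Cabello, Severini, and Winter 2010; Fritz et al. 2013).

### 4.2 Large Compatible Sets

For one member, compatibility is comparability in a partial order. For the team, it is therefore comparability in two orders at once. If no long chain is monotone in both orders, the leaves split into few classes of pairwise conflicting leaves. This is the argument of Erdős and Szekeres (1935), as used by Gyárfás (1987) to color intersections of comparability graphs. Combining it with Proposition 1 gives our main tool.

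**Proposition 2.** *Given $X\subseteq Z$, one can compute in polynomial time a compatible set $C\subseteq X$ such that $|C|^2\ge\xi(X)$ for every $\xi\in\mathcal V$.*

## 5 Rounding to Semi-Randomized Correlation Plans

The opponent best-responds to the rounded strategy, so preserving a single linear objective is not enough. We instead preserve a fraction of the mass on every leaf.

**Definition 3.** A *cover* of $\xi\in\mathcal V$ on $X\subseteq Z$ is a list of semi-randomized plans $\eta^{(j)}$ and weights $\lambda^{(j)}\ge0$ such that $\sum_j\lambda^{(j)}\eta^{(j)}[z]\ge\xi[z]$ for all $z\in X$. Its *cost* is $\sum_j\lambda^{(j)}$.

**Proposition 3.** *Given $\xi\in\mathcal V$ and $X\subseteq Z$, one can compute in polynomial time a cover of $\xi$ on $X$ with each of the following costs:*

*(a) at most $2\sqrt{\xi(X)}$;*

*(b) at most $1/\theta$, provided $\xi[z]\ge\theta>0$ for all $z\in X$;*

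*(c) at most $\sqrt{2|\Sigma_i|}$, for either $i\in\{1,2\}$.*

Cover (a) repeatedly removes mass from a compatible set given by Proposition 2. In cover (b), the members play their marginal strategies independently. Cover (c) splits one member's sequences into compatible classes and pairwise conflicting classes, and pays at most 1 per class.

Cover (b) is cheap on leaves of large mass, and cover (a) is cheap on the rest. Splitting the leaves at mass $|Z|^{-1/3}$ balances the two costs. The same exponent appears in the Ramsey bound for unions of two comparability graphs (Dumitrescu and Tóth 2002).

**Theorem 1.** *Let*

$$\alpha:=\min\Big\{3|Z|^{1/3},\ 2\sqrt B,\ \sqrt{2|\Sigma_1|},\ \sqrt{2|\Sigma_2|}\Big\}.$$

*Given $\xi\in\mathcal V$, one can compute in deterministic polynomial time a mixture $\xi'$ of semi-randomized plans such that $\xi'[z]\ge\xi[z]/\alpha$ for every leaf $z$. Consequently, $v_\Xi\le v_{\mathcal V}\le\alpha\,v_\Xi$, and an $\alpha$-approximation can be computed in polynomial time.*

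The rounding does not look at the payoffs. It therefore also applies to a fractional solution of the relaxed pricing problem.

## 6 Tightness of the Bounds

**Theorem 2.** *For every integer $h\ge1$ there is a game $\Gamma_h$, with team payoffs in $\{0,1\}$, such that for $N=4^h$,*

$$|Z|\le\tfrac{21}{5}N^3,\qquad B=N^2,\qquad |\Sigma_1|=|\Sigma_2|\le\tfrac87N^2,\qquad v_{\mathcal V}=1,\qquad v_\Xi\le\frac{64}{N}.$$

Together with Theorem 1, this determines the order of the largest gap in each of the following classes.

| Class of games | Largest gap |
|---|---|
| at most $n$ leaves | $\Theta(n^{1/3})$ |
| breadth at most $n$ | $\Theta(n^{1/2})$ |
| at most $n$ sequences for one member, or for both | $\Theta(n^{1/2})$ |

In $\Gamma_h$, the members must satisfy a random equation modulo 4 in each of $h$ rounds. Half of their private information is dealt at the start, and the other half arrives one bit per round. As a result, each member has only $2^{O(N)}$ pure plans, compared with $N^N$ in a one-move game with $N$ questions and $N$ answers. This is what removes the logarithm. Ending the game at the first violated equation keeps the number of leaves at $O(N^3)$.

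For breadth, the obstruction extends to all efficient algorithms. The next statement is a direct consequence of a theorem of Dinur and Manurangsi (2018).

**Proposition 4.** *Assume the Exponential Time Hypothesis. For every $\epsilon\in(0,1/2)$, no polynomial-time algorithm computes a $B^{1/2-\epsilon}$-approximation in all games.*

## 7 A Polynomial-Time Pricing Approach

Suppose each member has at most $s$ sequences. By Theorem 2, no analysis that compares its output with $v_{\mathcal V}$ can prove a ratio of $o(\sqrt s)$. We now obtain such a ratio by comparing directly with the best pure profile.

### 7.1 The Pricing Problem

Against an opponent strategy $y$, the pricing problem is to maximize $w(\xi):=\sum_z w_z\,\xi[z]$ over $\Xi$, where $w_z=\hat u(z)\,y[\sigma_{\mathrm O}(z)]\ge0$.

View the leaves whose weight is at least a given threshold as the edges of a bipartite graph between $\Sigma_1$ and $\Sigma_2$. Our pricer tries three kinds of semi-randomized plans:

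1. The pure profile given by Proposition 2.
2. One member spreads its probability over all of its sequences, and the other best-responds.
3. For a sequence $\sigma$ of T1, T2 spreads its probability over the neighbors of $\sigma$, and T1 best-responds.

The last two are versions for trees of the random-choice and random-neighbor steps of Charikar, Hajiaghayi, and Karloff (2011). To spread probability over a tree, we use a weighted form of the balanced strategies from the literature on learning in games (Farina, Kroer, and Sandholm 2020; Fiegel et al. 2023).

**Proposition 5.** *Let $\beta:=5\,(16|\Sigma_1||\Sigma_2|)^{1/5}$. Given $w\in\mathbb Q_{\ge0}^Z$, one can compute in polynomial time a semi-randomized plan $\eta$ with $w(\eta)\ge\max_{\xi\in\Xi}w(\xi)/\beta$. The encoding length of $\eta$ is bounded by a polynomial in the size of the game, independently of $w$.*

### 7.2 From Approximate Pricing to TMECor

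We generate columns by running the ellipsoid method on the opponent's strategy space. This use of an approximate oracle follows Carr and Vempala (2002).

**Theorem 3.** *A $9(|\Sigma_1||\Sigma_2|)^{1/5}$-approximation, given as a mixture of semi-randomized plans, can be computed in deterministic polynomial time.*

## 8 Conclusions

We determined how much a two-member team can lose by rounding the von Stengel-Forges relaxation. The worst-case loss is of order the cube root of the number of leaves, and of order the square root of the breadth or of the number of sequences. We then showed that a different polynomial-time pricer lowers the last exponent to $2/5$.

These are worst-case statements. They do not explain why the relaxation is often exact on small poker games, and we have not evaluated the algorithms experimentally. We leave open whether some polynomial-time algorithm achieves the ratio $|Z|^{1/3-\epsilon}$, and whether the exponent $2/5$ can be lowered to the $1/3$ known for one-move games.

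## Broader Impact

Approximation algorithms for team play can serve legitimate teams as well as colluding ones. The bounds also have a defensive use: $v_{\mathcal V}$ is an efficiently computable limit on what two colluders can secure, and our results say how conservative that limit can be.

## Appendix A: Theoretical Details

### A.1 The Structure of $\mathcal V$

We use two consequences of Definition 1, together with their counterparts with the members exchanged. Let $\xi\in\mathcal V$.

**Monotonicity.** Replacing a sequence of a relevant pair by an ancestor does not decrease the entry of $\xi$. This follows from the constraints and nonnegativity.

**Conditioning.** If $\xi[\varnothing,\tau]>0$, there is $y^\tau\in\mathcal Y_1$ with

$$y^\tau[\sigma]=\frac{\xi[\sigma,\tau]}{\xi[\varnothing,\tau]}\qquad\text{for all }\sigma\bowtie\tau.\tag{1}$$

To construct it, at each $I\bowtie\tau$ with $\xi[\sigma(I),\tau]>0$, play $a$ with probability $\xi[(I,a),\tau]/\xi[\sigma(I),\tau]$. At all other infosets, play a fixed action. Since relevance passes to ancestors, (1) follows by induction on the depth of $\sigma$. Taking $\tau=\varnothing$ shows that the marginal $\xi[\cdot,\varnothing]$ belongs to $\mathcal Y_1$.

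**Lemma 1.** *Let $X$ be a finite set and let $\phi:X\to\Sigma_i$. One can compute in polynomial time a strict partial order on $X$ in which distinct $x,x'$ are comparable if and only if $\phi(x)$ and $\phi(x')$ do not conflict.*

*Proof.* Attach each $x\in X$ to the decision tree of Player $i$ as a new child of $\phi(x)$, and fix a depth-first traversal. For distinct $x,x'$, the lowest common ancestor $\operatorname{lca}(x,x')$ is an infoset exactly when $\phi(x)$ and $\phi(x')$ conflict. Otherwise it is a sequence. Put $x<x'$ if $x$ is visited before $x'$ and $\operatorname{lca}(x,x')$ is a sequence.

It remains to check transitivity. Let $x<x'<x''$. The elements of any subtree are visited consecutively, so $x'$ lies below $\operatorname{lca}(x,x'')$. Hence $\operatorname{lca}(x,x'')$ is the higher of $\operatorname{lca}(x,x')$ and $\operatorname{lca}(x',x'')$. Both are sequences, so $x<x''$. ∎

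**Proof of Proposition 1.** We prove the following claim, whose case $\sigma=\tau=\varnothing$ is the proposition. Let $\sigma\bowtie\tau$, and let $X$ be a set of pairwise conflicting leaves with $\sigma_1(z)\succeq\sigma$ and $\sigma_2(z)\succeq\tau$ for all $z\in X$. Then $\xi(X)\le\xi[\sigma,\tau]$.

We use induction on the total number of descendants of $\sigma$ and $\tau$. If $|X|\le1$, the claim follows from monotonicity. Assume $|X|\ge2$, and attach each $z\in X$ to the two decision trees, below $\sigma_1(z)$ and $\sigma_2(z)$. Let $\kappa_1(z)$ be the child of $\sigma$ on the way to $z$, and let $\kappa_2(z)$ be the child of $\tau$ on the way to $z$.

If two leaves conflict for member $i$, their lowest common ancestor in that member's tree is an infoset, so they have the same value of $\kappa_i$. Thus any two leaves of $X$ agree in $\kappa_1$ or in $\kappa_2$.

It follows that one of these two maps is constant on $X$. Indeed, suppose $\kappa_1(z)\ne\kappa_1(z')$, so that $\kappa_2(z)=\kappa_2(z')$. Any other leaf differs in $\kappa_1$ from $z$ or from $z'$, and therefore shares their value of $\kappa_2$.

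By symmetry, assume that $\kappa_1$ is constant. Its value has at least two elements of $X$ below it, so it is an infoset $I$ with $\sigma(I)=\sigma$. The path of the game to any $z\in X$ visits $I$ and, if $\tau\ne\varnothing$, the infoset of $\tau$. Hence $I\bowtie\tau$. Let $X_a:=\{z\in X:\sigma_1(z)\succeq(I,a)\}$. By induction and Definition 1,

$$\xi(X)=\sum_{a\in A_I}\xi(X_a)\le\sum_{a\in A_I}\xi[(I,a),\tau]=\xi[\sigma,\tau].\qquad∎$$

**Proof of Proposition 2.** Apply Lemma 1 to the maps $z\mapsto\sigma_i(z)$ to get orders $<_1$ and $<_2$ on $X$. Define two further strict partial orders by

$$z<^+z'\iff z<_1z'\text{ and }z<_2z',\qquad\quad z<^-z'\iff z<_1z'\text{ and }z'<_2z.$$

Two distinct leaves do not conflict exactly when they are comparable in both $<_1$ and $<_2$. Equivalently, they are comparable in $<^+$ or in $<^-$.

By dynamic programming, compute the size $\ell^\pm(z)$ of the longest $<^\pm$-chain ending at each $z$. Let $C$ be a longest chain in either order. Then $C$ is compatible.

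The label $(\ell^+(z),\ell^-(z))$ takes at most $|C|^2$ values. Distinct leaves with the same label are incomparable in both $<^+$ and $<^-$, so they conflict. By Proposition 1, each label class has mass at most 1. Therefore $\xi(X)\le|C|^2$. ∎

### A.2 Rounding

**Proof of Proposition 3(a).** Maintain a residual vector $r$ on $X$, initially $r[z]=\xi[z]$. While $r\ne0$, do the following.

1. Apply Proposition 2 to the support of $r$, obtaining a compatible set $C$.
2. Add to the cover a pure profile that has entry 1 on every leaf of $C$, with weight $\lambda:=\min_{z\in C}r[z]$.
3. Subtract $\lambda$ from $r[z]$ for all $z\in C$.

Each iteration shrinks the support, so there are at most $|X|$ iterations. All numbers remain integer multiples of the reciprocal of a common denominator of $\xi$. When $r=0$, we have a cover.

Let $R$ and $R'$ be the total residual before and after an iteration. Since $r[z]\le\xi[z]$ on $X$, we have $|C|^2\ge\xi(\operatorname{supp}r)\ge R$. Therefore

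$$\lambda=\frac{R-R'}{|C|}\le\frac{R-R'}{\sqrt R}\le2\big(\sqrt R-\sqrt{R'}\big).$$

Summing over the iterations bounds the cost by $2\sqrt{\xi(X)}$. ∎

**Proof of Proposition 3(b).** We may assume that $X$ is nonempty. Let $\eta:=\xi[\cdot,\varnothing]\otimes\xi[\varnothing,\cdot]$. By monotonicity, $\eta[z]\ge\xi[z]^2$. With $\lambda:=\max_{z\in X}1/\xi[z]\le1/\theta$, we get $\lambda\eta[z]\ge\xi[z]$ on $X$. Decomposing the second factor of $\eta$ into pure plans turns $\lambda\eta$ into a cover of cost $\lambda$. ∎

**Proof of Proposition 3(c).** By symmetry, take $i=2$. Order $\Sigma_2$ by Lemma 1, with $\phi$ the identity. Chains are then compatible, and the sequences of an antichain conflict pairwise.

We use a standard greedy partition (compare Brandstädt and Kratsch 1986): a partial order with fewer than $\binom{k+2}{2}$ elements splits into at most $k$ classes, each a chain or an antichain. This is trivial for $k=0$. For $k\ge1$, if there is a chain of size $k+1$, remove it and apply induction to the remaining elements, of which there are fewer than $\binom{k+1}{2}$. Otherwise, grouping the elements by the size of the longest chain ending at them gives at most $k$ antichains.

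We may take $k=\lfloor\sqrt{2|\Sigma_2|}\rfloor$, because $\binom{k+2}{2}>(k+1)^2/2>|\Sigma_2|$. It now suffices, for each class $D$, to cover the leaves with $\sigma_2(z)\in D$ at cost at most 1.

*Case 1: $D$ is a chain.* Choose a pure plan $\pi\supseteq D$, and give weight 1 to $\xi[\cdot,\varnothing]\otimes\pi$. Its entry at any such leaf is $\xi[\sigma_1(z),\varnothing]\ge\xi[z]$.

*Case 2: $D$ is an antichain.* For each $\tau\in D$ with $\xi[\varnothing,\tau]>0$, choose a pure plan $\pi^\tau\ni\tau$, and give weight $\xi[\varnothing,\tau]$ to $y^\tau\otimes\pi^\tau$. By (1), this contributes exactly $\xi[z]$ to each leaf with $\sigma_2(z)=\tau$. If $\xi[\varnothing,\tau]=0$, those leaves have mass zero by monotonicity.

The cost in Case 2 is $\sum_{\tau\in D}\xi[\varnothing,\tau]$. This is at most 1, since $\xi[\varnothing,\cdot]$ is a mixture of pure plans and each pure plan contains at most one element of $D$. ∎

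**Proof of Theorem 1.** Dividing the weights of a cover on $Z$ by its cost $c$ gives a mixture $\xi'$ with $\xi'[z]\ge\xi[z]/c$. So it suffices to compute a cover on $Z$ for each term in the definition of $\alpha$ and keep the cheapest. Proposition 3(c) handles the last two terms.

For the first term, let $H:=\{z:\xi[z]^3\ge1/|Z|\}$. Proposition 3(b) covers $H$ at cost at most $|Z|^{1/3}$. Since $\xi(Z\setminus H)\le|Z|^{2/3}$, Proposition 3(a) covers $Z\setminus H$ at cost at most $2|Z|^{1/3}$. Concatenate the two covers.

For the second term, by Proposition 3(a) it suffices to show that $\xi(Z)\le B$. Let $Z_v$ be the set of leaves in the subtree of node $v$. We show by induction from the leaves that

$$\xi(Z_v)\le B(v)\,\xi[\sigma_1(v),\sigma_2(v)].$$

At a leaf this is an equality. At a chance or opponent node, all children have the same team sequences as $v$, and we add their inequalities. At a node $v$ in an infoset $I$ of T1, we have $I\bowtie\sigma_2(v)$, so

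$$\xi(Z_v)\le B(v)\sum_{a\in A_I}\xi[(I,a),\sigma_2(v)]=B(v)\,\xi[\sigma_1(v),\sigma_2(v)].$$

Nodes of T2 are symmetric.

Finally, round a maximizer $\xi$ of $U$ over $\mathcal V$. Since $\hat u\ge0$, we have $u(\xi',y)\ge u(\xi,y)/\alpha$ for every $y\in\mathcal Y_{\mathrm O}$. Hence $v_\Xi\ge U(\xi')\ge v_{\mathcal V}/\alpha\ge v_\Xi/\alpha$. ∎

### A.3 Pricing

Write $P:=|\Sigma_1||\Sigma_2|$.

**Lemma 2.** *Given $m:\Sigma_i\to\mathbb Q_{\ge0}$, one can compute in polynomial time a strategy $y\in\mathcal Y_i$ that is positive on the support of $m$ and satisfies, for every pure plan $\pi$,*

$$\sum_{\sigma\in\pi:\ m(\sigma)>0}\frac{m(\sigma)}{y[\sigma]}\le\sum_{\sigma\in\Sigma_i}m(\sigma).$$

We call $y$ the *$m$-balanced* strategy.

*Proof.* Put $M(\sigma):=\sum_{\sigma'\succeq\sigma}m(\sigma')$ and $M(I):=\sum_{a\in A_I}M((I,a))$. At $I$, play $a$ with probability $M((I,a))/M(I)$. If $M(I)=0$, play a fixed action. Then $y[\sigma]>0$ whenever $M(\sigma)>0$.

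In what follows, read fractions with zero numerator as zero. We show by induction from the bottom of the decision tree that, for $\sigma\in\pi$,

$$\sum_{\sigma'\in\pi:\ \sigma'\succeq\sigma}\frac{m(\sigma')}{y[\sigma']}\le\frac{M(\sigma)}{y[\sigma]}.$$

This is trivial if $M(\sigma)=0$. Otherwise, let $a_I$ be the action of $\pi$ at each child $I$ of $\sigma$. By induction, the left side is at most

$$\frac{m(\sigma)}{y[\sigma]}+\sum_I\frac{M((I,a_I))}{y[(I,a_I)]}\le\frac{m(\sigma)+\sum_IM(I)}{y[\sigma]}=\frac{M(\sigma)}{y[\sigma]}.$$

Taking $\sigma=\varnothing$ finishes the proof. ∎

**Lemma 3.** *Let $E$ be a nonempty set of leaves whose pairs $(\sigma_1(z),\sigma_2(z))$ are distinct. One can compute in polynomial time a semi-randomized plan $\eta$ such that, with $F:=\eta(E)$, every pure profile satisfies*

$$(\pi_1\otimes\pi_2)(E)\le\min\big\{F^2,\ 2P^{1/4}F^{3/4}\big\}.$$

*Proof.* Regard $E$ as a simple bipartite graph between $\Sigma_1$ and $\Sigma_2$, and let $\mathcal N(\sigma)$ be the neighborhood of $\sigma\in\Sigma_1$. Let $q\in\mathcal Y_1$ and $p\in\mathcal Y_2$ be the balanced strategies for $m\equiv1$. For each $\sigma\in\Sigma_1$, let $p^\sigma\in\mathcal Y_2$ be the balanced strategy for

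$$m(\tau)=p[\tau]\cdot\mathbf 1[\tau\in\mathcal N(\sigma)],$$

and let $\mu_\sigma:=\sum_{\tau\in\mathcal N(\sigma)}p[\tau]$.

Pair each of the strategies $q$, $p$, and $p^\sigma$ with a pure plan of the teammate that maximizes the mass on $E$. Such a plan is found by backward induction on the teammate's decision tree. Add to these candidates the pure profile obtained by applying Proposition 2 to $E$. Let $\eta$ be the candidate with the largest mass on $E$. Note that $F\ge1$.

Fix a pure profile, and let $k:=(\pi_1\otimes\pi_2)(E)$. We may assume $k>0$. Since $\pi_1\otimes\pi_2\in\mathcal V$, Proposition 2 gives $k\le F^2$. We prove the other bound in three steps.

*Step 1: discard the sequences that $q$ plays often.* Put $\theta:=2F/k$ and $L:=\{\sigma\in\pi_1:q[\sigma]\le\theta\}$. By Lemma 2,

$$|L|\le\theta|\Sigma_1|.\tag{2}$$

Since $(q\otimes\pi_2)(E)\le F$, at most $F/\theta=k/2$ edges join $\pi_1\setminus L$ to $\pi_2$. Let $d(\tau)$ be the number of neighbors of $\tau$ in $L$. Then

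$$\sum_{\tau\in\pi_2}d(\tau)\ge k/2.\tag{3}$$

*Step 2: use the candidates built from $p$ and $p^\sigma$.* The inequalities $(\pi_1\otimes p)(E)\le F$ and $(\pi_1\otimes p^\sigma)(E)\le F$ imply

$$\sum_{\sigma\in L}\mu_\sigma\le F,\qquad\quad\sum_{\tau\in\pi_2}d(\tau)\,p^\sigma[\tau]\le F\quad\text{for every }\sigma.$$

Lemma 2 gives $\sum_{\tau\in\pi_2\cap\mathcal N(\sigma)}p[\tau]/p^\sigma[\tau]\le\mu_\sigma$. So, by the Cauchy–Schwarz inequality,

$$\sum_{\tau\in\pi_2\cap\mathcal N(\sigma)}\sqrt{d(\tau)\,p[\tau]}\le\sqrt{F\mu_\sigma}.$$

Sum this over $\sigma\in L$. Each $\tau\in\pi_2$ occurs $d(\tau)$ times, so a second application of Cauchy–Schwarz yields

$$\sum_{\tau\in\pi_2}d(\tau)^{3/2}p[\tau]^{1/2}\le\sqrt F\sum_{\sigma\in L}\sqrt{\mu_\sigma}\le F\sqrt{|L|}.\tag{4}$$

*Step 3: combine.* By (3), Hölder's inequality, (4), and Lemma 2 applied to $p$,

$$\frac k2\le\Big(\sum_{\tau\in\pi_2}d(\tau)^{3/2}p[\tau]^{1/2}\Big)^{2/3}\Big(\sum_{\tau\in\pi_2}\frac1{p[\tau]}\Big)^{1/3}\le\big(F^2\,|L|\,|\Sigma_2|\big)^{1/3}.$$

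Cubing and using (2) gives $k^3/8\le2F^3P/k$. Hence $k\le2P^{1/4}F^{3/4}$. ∎

**Proof of Proposition 5.** Among leaves with the same pair of team sequences, move all the weight to one representative. This does not change the objective. If $w=0$, return a fixed pure profile.

Otherwise, for $t>0$ let $E_t:=\{z:w_z\ge t\}$. At most $|Z|$ distinct nonempty sets arise. Apply Lemma 3 to each of them, and return the resulting plan $\eta$ with the largest value $W:=w(\eta)>0$. Each candidate is computed from the game and a set of leaves alone, which gives the bound on the encoding length.

The plan computed for a nonempty $E_t$ has mass at most $W/t$ on $E_t$, since its weighted value is at most $W$. So every pure profile $\zeta$ satisfies, for all $t>0$,

$$\zeta(E_t)\le\min\big\{(W/t)^2,\ (16P)^{1/4}(W/t)^{3/4}\big\}.$$

Let $t_0:=W(16P)^{-1/5}$. Using the second bound below $t_0$ and the first above it,

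$$w(\zeta)=\int_0^\infty\zeta(E_t)\,dt\le4(16P)^{1/4}W^{3/4}t_0^{1/4}+\frac{W^2}{t_0}=5(16P)^{1/5}\,W.$$

The maximum of $w$ over $\Xi$ is attained at a pure profile, so the claim follows. ∎

**Proof of Theorem 3.** We use the following form of the ellipsoid method (Grötschel, Lovász, and Schrijver 1988, Theorem 6.4.1). Suppose a polyhedron is defined by inequalities whose encoding length has a known bound, and is given by a strong separation oracle. Then one can find a point in it, or conclude that it is empty, in oracle-polynomial time.

For a rational $g>0$, the *test at $g$* runs this algorithm in $\mathbb R^{\Sigma_{\mathrm O}}$ and answers each query $y$ as follows.

- If $y\notin\mathcal Y_{\mathrm O}$, return a violated constraint of $\mathcal Y_{\mathrm O}$.
- Otherwise, apply Proposition 5 to the objective $u(\cdot,y)$, obtaining $\eta$. If $u(\eta,y)>g$, add $\eta$ to a set $S$, initially empty, and return the inequality $u(\eta,\cdot)\le g$.
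- If $u(\eta,y)\le g$, stop and declare that the test *fails*.

By Proposition 5, the returned inequalities have encoding length polynomial in the sizes of the game and of $g$. All answers are valid for the empty polyhedron. Hence, within polynomial time, either the test fails or the algorithm concludes "empty". In the latter case we say that the test *succeeds*.

If the test fails at $y$, then $v_\Xi\le\max_{\xi\in\Xi}u(\xi,y)\le\beta g$.

If it succeeds, the same answers were also valid for the polytope $\{y\in\mathcal Y_{\mathrm O}:u(\eta,y)\le g\ \ \forall\eta\in S\}$, which is therefore empty. By the minimax theorem,

$$\max_{\xi\in\operatorname{co}S}U(\xi)=\min_{y\in\mathcal Y_{\mathrm O}}\max_{\eta\in S}u(\eta,y)>g.$$

A maximizing mixture is found by a linear program of polynomial size.

If $v_{\mathcal V}=0$, any plan is optimal. Otherwise, run the tests at $g_j:=v_{\mathcal V}/1.03^j$ for $j=0,1,\dots$ until one succeeds. The test at $g_0$ fails, because $v_\Xi\le v_{\mathcal V}$. By Theorem 1, a test cannot fail once $\beta g_j<v_{\mathcal V}/\alpha$, so $O(\log(\alpha\beta))$ tests suffice.

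Let $j$ be the index of the first success. The failure at $g_{j-1}$ gives $v_\Xi\le1.03\,\beta g_j$, and the mixture found at $g_j$ has value greater than $g_j$. Finally, $1.03\,\beta=5.15\cdot16^{1/5}P^{1/5}<9P^{1/5}$. ∎

## Appendix B: Game Instances

The opponent has no moves in either family below. So $v_\Xi$ is the largest expected payoff of a pure profile.

### B.1 The Games $\Gamma_h$

**Rules.** Fix functions $c_t:\{0,1\}^{h+t}\times\{0,1\}^{h+t}\to\mathbb Z_4$ for $t=1,\dots,h$, to be chosen later. Chance privately deals independent uniform strings $x_0,x_0'\in\{0,1\}^h$ to T1 and T2. Round $t=1,\dots,h$ then proceeds as follows.

1. Chance privately appends an independent uniform bit to each string, giving $x_t$ and $x'_t$.
2. T1 picks $a_t\in\mathbb Z_4$. Then T2, without seeing $a_t$, picks $b_t\in\mathbb Z_4$.
3. If $a_t+b_t\ne c_t(x_t,x_t')$, the game ends with team payoff 0.

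If all $h$ rounds are passed, the team's payoff is 1. In round $t$, the infosets of T1 are indexed by $(x_t,a_1,\dots,a_{t-1})$, and those of T2 by $(x'_t,b_1,\dots,b_{t-1})$. Both members have perfect recall.

**Proof of Theorem 2.**

*Size.* Each member has

$$1+\sum_{t=1}^h2^{h+t}4^t=1+\tfrac87\,2^h(8^h-1)\le\tfrac87N^2$$

sequences. Exactly $4^{h+t}\cdot4^t=N\cdot16^t$ histories pass round $t$, and three times as many fail in that round. Thus

$$|Z|=N\Big(16^h+3\sum_{t=1}^h16^t\Big)\le\tfrac{21}{5}N^3.$$

Chance has $4^h$ outcomes at the start and 4 in each round, and T2 always has a passing action. So $B=4^h\cdot4^h=N^2$.

*The relaxed value.* Let $\sigma=(x_s,a_1,\dots,a_s)$ be a sequence of T1, and let $\tau=(x'_t,b_1,\dots,b_t)$ be a sequence of T2. Here $s=0$ or $t=0$ denotes the empty sequence. Writing $x_j,x'_j$ for the prefixes of length $h+j$, define

$$\xi[\sigma,\tau]:=4^{-\max\{s,t\}}\cdot\mathbf 1\big[a_j+b_j=c_j(x_j,x'_j)\text{ for all }1\le j\le\min\{s,t\}\big].$$

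Then $\xi[\varnothing,\varnothing]=1$. Let $s\ge1$ and sum over $a_s$. If $s>t$, each of the four terms is one quarter of the parent entry. If $s\le t$, exactly one value of $a_s$ satisfies the $s$-th equation, and its term equals the parent entry while the others vanish. The constraints for T2 are symmetric, so $\xi\in\mathcal V$.

Each pair $(x_h,x_h')$ has $4^h$ winning leaves, each of mass $4^{-h}$. All losing leaves have mass zero. So $U(\xi)=1$. No point of $\mathcal V$ does better, because the winning leaves of a given pair $(x_h,x'_h)$ conflict pairwise and Proposition 1 applies. Hence $v_{\mathcal V}=1$.

*The true value.* A pure profile determines functions $f_t,f'_t:\{0,1\}^{h+t}\to\mathbb Z_4$ such that $a_t=f_t(x_t)$ and $b_t=f'_t(x'_t)$. Let $S_t$ be the number of pairs $(x_t,x'_t)$ that pass rounds $1,\dots,t$ under this profile. Then $S_0=4^h$, and the profile earns $S_h/N^2$.

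Put $m_t:=2^{h+t}$. We choose $c_1,\dots,c_h$ in order, so that every profile satisfies

$$S_t\le S_{t-1}+4\sqrt{S_{t-1}m_t}.\tag{5}$$

Suppose that $c_1,\dots,c_{t-1}$ have been chosen. Draw the values of $c_t$ independently and uniformly, and fix the functions $f_j,f'_j$ for $j\le t$. The number $S_{t-1}$ is then fixed. If it is zero, (5) is trivial. Otherwise, $S_t$ is a sum of $4S_{t-1}$ independent indicators of mean $1/4$. By Hoeffding's inequality, (5) fails with probability at most

$$\exp\Big(-\frac{2\cdot16\,S_{t-1}m_t}{4S_{t-1}}\Big)=e^{-8m_t}.$$

The number of choices of these functions is $4^{2(m_1+\dots+m_t)}\le4^{4m_t}<e^{6m_t}$. By the union bound, some $c_t$ satisfies (5) for all of them.

Inequality (5) implies $\sqrt{S_t}\le\sqrt{S_{t-1}}+2\sqrt{m_t}$. Therefore

$$\sqrt{S_h}\le2^h+2\sum_{t=1}^h2^{(h+t)/2}\le2^h\Big(1+\frac2{1-2^{-1/2}}\Big)<8\cdot2^h.$$

So $S_h\le64N$ for every pure profile, and $v_\Xi\le64/N$. ∎

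### B.2 Games from Constraint Satisfaction

**Proof of Proposition 4.** For a 2-CSP, let $\mathrm{val}$ be the largest fraction of its constraints that one assignment satisfies. Dinur and Manurangsi (2018, Theorem 1) prove the following under the Exponential Time Hypothesis, for every $\rho>0$. Given a 2-CSP whose constraint graph is the complete graph on $k$ variables, no polynomial-time algorithm distinguishes $\mathrm{val}=1$ from $\mathrm{val}<2^{(\log k)^{1/2+\rho}}/k$. We take $\rho=1/4$.

Given such an instance, let chance pick a uniform ordered pair $(i,j)$ of distinct variables. T1 sees only $i$ and assigns it a value. T2 sees only $j$ and assigns it a value. The team's payoff is 1 if the constraint on $\{i,j\}$ is satisfied, and 0 otherwise. This game has polynomial size and breadth $B=k(k-1)$.

If $\mathrm{val}=1$, then $v_\Xi=1$. In the other direction, let $(f,f')$ be a pure profile. Assign each variable its value under $f$ or under $f'$, independently and with equal probability. For each ordered pair $(i,j)$, with probability $1/4$ variable $i$ takes its value from $f$ and variable $j$ from $f'$. The events for $(i,j)$ and $(j,i)$ are disjoint. So the expected fraction of satisfied constraints is at least half the payoff of $(f,f')$, and $v_\Xi\le2\,\mathrm{val}$.

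A $B^{1/2-\epsilon}$-approximation therefore has value at least $k^{2\epsilon}/k$ in the first case, and less than $2\cdot2^{(\log k)^{3/4}}/k$ in the second. Its value can be computed in polynomial time, and this distinguishes the cases once $k$ exceeds a constant depending on $\epsilon$. Instances with fewer variables are solved in polynomial time by enumeration. This contradicts the cited theorem. ∎
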